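# Duplicate-Free Next-Word Prediction: A Perspective of Minimax Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed next-word prediction, a device queries $n$ of $N$ language models, merges their suggestions, and removes duplicates. The user is served if at least one model is right. We ask how the regret of learning the best ensemble depends on $n$ when the models are arbitrarily dependent and the device sees which queried models were right. We impose no latency, energy, or computational constraint. Our results hold both for i.i.d. inputs and for arbitrary fixed input sequences. If $N\ge 330\,n\ln^2(22n)$ and the horizon satisfies $T\ge\binom Nn$, the minimax regret is $\Theta\big(2^{-n}\sqrt{\binom Nn T}\big)$ with absolute constants. This improves the known upper bound by a factor of order $2^n$. The condition on $N$ is necessary up to logarithmic factors. If instead $n<N\le 2n$, the regret against the exact optimum is $O(NT^{2/3})$. In that case, for $T$ superpolynomial in $N$, the optimal exponent of $T$ is $2/3$ when $\ln T=o(N-n)$ and $1/2$ when $N-n=o(\ln T)$.**

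***Index Terms*—Distributed inference, hypercontractivity, minimax regret, model selection, next-word prediction.**

## I. Introduction

A mobile keyboard can improve its suggestions by consulting several language models at the network edge. Wang, Shao, and Lui [1] study which $n$ of $N$ such models a device should query. Their algorithm DONUT learns the accuracy of each model while controlling energy consumption and user impatience.

In their workflow the device removes duplicate words before displaying them. Their click-through rate (CTR), however, credits a clicked word once for every model that proposed it. The difference matters. Suppose that $n$ identical models have accuracy slightly above $1/n$, and that $n-1$ other models divide the remaining inputs equally among themselves. The $n$ most accurate models serve the user about a $1/n$ fraction of the time, while the best ensemble always does.

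This raises a question: *what does it cost to learn the CTR of the duplicate-free list, and how does the cost depend on the model selection number $n$?* Two difficulties arise.

First, this CTR depends on correlations of every order up to $n$. Treating the $K=\binom Nn$ ensembles as unrelated arms gives regret $O(\sqrt{KT})$, but discards what overlapping ensembles reveal about one another.

Second, a device with small regret cannot choose its experiments freely. It must learn mostly from nearly optimal ensembles, whose pattern of overlaps it does not control.

Our contributions are as follows.

- *Few Selected Models:* For $N\ge330\,n\ln^2(22n)$ and $T\ge K$, the minimax regret is $2^{-n}\sqrt{KT}$ up to absolute constants. Down to $N\ge330\,n\ln(22n)$, we lose only a factor $O(\sqrt{\ln(22n)})$ (Theorem 1).
- *Many Selected Models:* For every fixed ratio $n/N$, the regret against the exact optimum is polynomial in $N$ and sublinear in $T$ (Theorem 2). For $N\le2n$ and $T$ superpolynomial in $N$, the optimal exponent changes from $2/3$ to $1/2$ when $\ln T$ is of order $N-n$ (Corollary 1).
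- *Separation of the Two Regimes:* For fixed $\delta>0$ and $N\le(4-\delta)n$, the long-horizon regret exceeds $2^{-n}\sqrt{KT}$ by a factor exponential in $n$ (Theorem 3 and Corollary 2).

## II. Related Works

### A. Learning the Best Subset

The closest work is the Best-of-$K$ bandit of Simchowitz, Jamieson, and Recht [2], whose semi-bandit version is our feedback model. They concentrate on identifying the best subset. By planting a parity bias, they show that order $4^{-n}K/g^2$ samples can be necessary at gap $g$. They note that a parity test nearly attains this on their instance, and leave general semi-bandit upper bounds open. For regret they record the lower bound $2^{-O(n)}\sqrt{KT}$, to be compared with the upper bound $O(\sqrt{KT})$ for unrelated arms [3]. Chen, Han, and Wang [4] obtain the order $\sqrt{N^nT}$ for nonlinear rewards under bandit feedback, with constants that depend on $n$.

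Earlier bounds that are polynomial in $N$ change either the benchmark or the model. Works [5], [6] compete with a $(1-1/e)$ fraction of the optimum, and [7] obtains $T^{2/3}$ rates against a greedy benchmark. For independent arms, regret $\widetilde O(\sqrt{NT})$ is achievable [8]. We keep the exact optimum and allow arbitrary dependence.

### B. Analytical Tools

We use the information-theoretic analysis of posterior sampling [9], its combination with minimax duality [10], and power potentials [11]. The three-lines argument in Appendix C comes from lossy population recovery [12], [13].

Our lower bound combines the parity instance of [2], the averaging argument of [14], and the idea of costly informative actions from partial monitoring [15]. Its case $j=n$ is the construction of [2].

The main new tool is Lemma 2. It adapts the proof of the level-$j$ inequalities [16] to an arbitrary distribution of overlapping ensembles.

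## III. System Model & Problem Formulation

### A. Duplicate-Free Click-Through Rate

Let $1\le n<N$, and write
$$m\triangleq N-n,\qquad K\triangleq\binom Nn .$$
An *ensemble* is a set of $n$ models. In round $t\in\{1,\dots,T\}$, the indicator $a_i(t)\in\{0,1\}$ records whether the list of model $i$ contains the user's next word.

The device selects an ensemble $S(t)$, observes $a_i(t)$ for $i\in S(t)$, and earns $r(S(t),a(t))$, where
$$r(S,a)\triangleq\max_{i\in S}a_i .$$

*Remark 1.* We isolate the learning problem in [1]: every model answers in time, and energy and impatience are not charged. Allowing fewer than $n$ models changes nothing, since adding a model reduces neither reward nor feedback.

### B. Minimax Regret

With infima over randomized policies, define
$$R_{\rm seq}(T)\triangleq\inf\ \max_{a(1),\dots,a(T)}\ \max_S\ \mathbb E\sum_{t=1}^T\big[r(S,a(t))-r(S(t),a(t))\big].$$
Define $R_{\rm iid}(T)$ in the same way, with the maximum over sequences replaced by a supremum over laws on $\{0,1\}^N$ from which the $a(t)$ are drawn independently. Then $R_{\rm iid}(T)\le R_{\rm seq}(T)$. We bound $R_{\rm seq}$ from above and $R_{\rm iid}$ from below.

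## IV. Algorithm Design

### A. Reduction to a Bayesian Problem

Consider the finite zero-sum game in which the device picks a deterministic policy and its opponent picks an input sequence and a comparator $S^*$. Its value in mixed strategies is $R_{\rm seq}(T)$. By the minimax theorem, it suffices to give, for every prior on $(a(1),\dots,a(T),S^*)$, a policy with small expected regret against $S^*$.

### B. Posterior Sampling With Uniform Exploration

**Algorithm 1** (inputs: a prior and an exploration rate $\gamma\in[0,1]$). In each round:

1. Compute the posterior probabilities $\pi_S=\Pr(S^*=S\mid\text{history})$.
2. Select ensemble $Q$ with probability $q_Q=(1-\gamma)\pi_Q+\gamma/K$.
3. Add $Q$ and the indicators of its members to the history.

*Remark 2.* A bound for Algorithm 1 that is uniform over priors is attained, on every input sequence, by the device's optimal mixed strategy in the game. That strategy solves a finite but very large linear program. Our results concern the statistical cost only. Maximizing this CTR is NP-hard even when the input law is known [17].

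## V. Theoretical Analysis

### A. Main Theoretical Results

**Theorem 1 (Few Selected Models).** *Let $\lambda=\ln(22n)$. If $N\ge330\,n\lambda$ and $T\ge K$, then*
$$\frac1{16}\,2^{-n}\sqrt{KT}\ \le\ R_{\rm iid}(T)\ \le\ R_{\rm seq}(T)\ \le\ \Big(26+207\lambda\sqrt{n/N}\Big)2^{-n}\sqrt{KT}.$$
*The factor in parentheses is $O(\sqrt\lambda)$, and it is at most $38$ if $N\ge330\,n\lambda^2$. The upper bound holds for every $T$.*

*Proof Sketch.* The indicator that all members of $S$ miss is the average of the $2^n$ parities of subsets of $S$. Only the full parity is private to $S$. These private terms form a $K$-armed bandit with losses of size $2^{-n}$.

A parity that omits $j$ members is shared with other ensembles. Bounding these terms separately loses a factor $\binom nj$ in the squared error, which is affordable only when $N$ is of order $n^2$ or more. Hypercontractivity reduces the loss to $O(\lambda)^j$. Appendices A and B give the details.

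**Theorem 2 (Many Selected Models).** *Let $\theta=\max\{1,m/n\}$. For all $1\le n<N$ and all $T$,*
$$R_{\rm seq}(T)\le\min\Big\{2\sqrt{2^{m}\,T\ln K},\ \ 3T\big(4N^3/T\big)^{1/(2\theta+1)}\Big\}.$$
*In particular, $R_{\rm seq}(T)\le5NT^{2/3}$ when $N\le2n$.*

*Proof Sketch.* The first bound counts all parities. For the second, a uniformly random ensemble reveals a random part of every other ensemble at once, and analytic continuation recovers the probability that all members miss. See Appendix C.

**Theorem 3 (Lower Bound).** *For $1\le j\le n$, let $L_j=\binom{m+j}{j}$ and $\tau_j=T/(n-j+1)$. Then*
$$R_{\rm iid}(T)\ge\frac1{16}\min\Big\{2^{-j}\tau_j,\ \ 2^{-j}\sqrt{L_j\tau_j},\ \ (2^{-j}\tau_j)^{2/3}\Big\}.$$
*For $j=n$, the third term can be omitted.*

*Proof Sketch.* We make $n-j$ models indispensable and hide a parity bias on $j$ of the others. The device must either test the $L_j$ candidates one at a time or pay for dropping an indispensable model. See Appendix D.

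### B. Relationship Between Horizon & Regret

**Corollary 1 (Change of Exponent).** *Let $(N,n,T)$ vary with $n<N\le2n$ and $\ln N=o(\ln T)$. Both minimax regrets equal*
$$\begin{cases}T^{2/3+o(1)},&\text{if }\ln T=o(N-n),\\ T^{1/2+o(1)},&\text{if }N-n=o(\ln T).\end{cases}$$

**Corollary 2 (Long Horizons).** *Let $\Gamma=\liminf_{T\to\infty}R_{\rm iid}(T)/\sqrt T$.*

1. *If $n+3\le N\le4n$, then $\Gamma\ge(4/3)^{m/2}/(16N)$.*
2. *For fixed $\delta\in(0,1)$ and $n<N\le(4-\delta)n$, we have $\Gamma\ge e^{\Omega(n)}\,2^{-n}\sqrt K$ as $n\to\infty$.*

*Remark 3.* At $N=2n$, the coefficient $2^{-n}\sqrt K$ is below one, yet the true coefficient of $\sqrt T$ is exponentially large. A polynomial dependence on $N$ is then possible with exponent $2/3$ and with no smaller exponent.

*Remark 4.* For a fixed ratio $\rho=n/N\le1/2$, Theorem 2 gives regret $O(NT^{(2-2\rho)/(2-\rho)})$. The exponent must approach one as $\rho\to0$. Indeed, $K\ge\rho^{-n}$, so Theorem 3 with $j=n$ and $T=K$ gives regret at least $T^{1-1/\log_2(1/\rho)}/16$.

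## VI. Conclusion

Removing duplicates makes the cost of model selection depend sharply on $n$. We found that cost up to constants for $N\ge330\,n\ln^2(22n)$ and $T\ge K$. For $N\le2n$ we located the transition between the exponents $2/3$ and $1/2$.

We have not determined the exact exponential growth rate of the coefficient of $\sqrt T$ when $N/n$ is bounded. We conjecture that this coefficient is $\max_{1\le j\le n}2^{-j}\sqrt{L_j}$ up to factors polynomial in $N$.

## Appendix A: The Information Budget

For a signed measure $\Delta$ on $\{0,1\}^N$ and a set $A$ of models, let
$$\|\Delta\|_A\triangleq\sum_{y\in\{0,1\}^A}|\Delta(a_A=y)| .$$
This quantity is nondecreasing in $A$.

Fix a round of Algorithm 1 and condition on the history. Sums over $S$ run over ensembles with $\pi_S>0$. Let $P_S$ be the law of $a(t)$ given also $S^*=S$, and set
$$\bar P=\sum_S\pi_SP_S,\qquad\Delta_S=\bar P-P_S,\qquad I_S=\sum_Qq_Q\|\Delta_S\|_Q^2 .$$
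The comparator misses with probability $\sum_S\pi_SP_S(a_S=0)$. An independent draw from $\pi$ misses with probability $\sum_S\pi_S\bar P(a_S=0)$. The expected regret of the round is therefore at most
$$\gamma+\sum_S\pi_S\,|\Delta_S(a_S=0)| .\tag{1}$$

**Lemma 1.** *For every $\beta\in(0,1/2]$,*
$$\mathbb E\sum_t\sum_S\pi_S^{1-\beta}I_S\le\frac{4(K^\beta-1)}{\beta}.$$
*Moreover, $\mathbb E\sum_t\sum_S\pi_SI_S\le4\ln K$.*

*Proof.* Given $Q$, put $u_y=P_S(a_Q=y)$ and $v_y=\bar P(a_Q=y)$. With probability $v_y$, the posterior $\pi_S$ is multiplied by $u_y/v_y$. So $\pi_S^{1-\beta}$ is multiplied on average by $\sum_yu_y^{1-\beta}v_y^\beta$.

The weighted AM–GM inequality gives
$$u^{1-\beta}v^\beta\le(1-2\beta)u+2\beta\sqrt{uv}=(1-\beta)u+\beta v-\beta(\sqrt u-\sqrt v)^2 .$$
Cauchy–Schwarz gives $\|\Delta_S\|_Q^2\le4\sum_y(\sqrt{u_y}-\sqrt{v_y})^2$. Hence the potential $\sum_S\pi_S^{1-\beta}$ decreases in expectation by at least $\frac\beta4\sum_S\pi_S^{1-\beta}I_S$.

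The potential always lies in $[1,K^\beta]$, which proves the first claim. Letting $\beta\to0$ proves the second. ∎

## Appendix B: Proof of Theorem 1

For $g:\{\pm1\}^d\to\mathbb R$, write $g=\sum_B\hat g(B)\xi^B$, where $\xi^B=\prod_{i\in B}\xi_i$. Norms of functions refer to the uniform probability measure. We use Bonami's hypercontractive inequality [16, Ch. 9]:
$$\sum_B(s-1)^{|B|}\hat g(B)^2\le\|g\|_s^2,\qquad1\le s\le2.\tag{2}$$
Put $c_0=4$. For $1\le j\le n$, put $\lambda_j=\ln(22n/j)$ and $c_j=16(30\lambda_j)^j$.

**Lemma 2.** *Let $\pi$ be any distribution on ensembles, and let $S$ satisfy $\pi_S>0$. Let $\Delta$ be any signed measure on $\{0,1\}^N$. Set $x_A=\sum_{Q\supseteq A}\pi_Q$ and $I=\sum_Q\pi_Q\|\Delta\|_Q^2$. Then, for some $j\in\{0,\dots,n\}$,*
$$\Delta(a_S=0)^2\le4^{-n}c_j\,I\sum_{A\subseteq S,\ |A|=n-j}\frac1{x_A}.$$

*Proof. Step 1: Marginals as derivatives.* Encode $a_S$ by $\xi_i=(-1)^{a_i}$, and write $\Delta(\xi)$ for the marginal mass of $\xi\in\{\pm1\}^S$. Define
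$$p(\xi)=2^n\Delta(\xi)\,\xi^S,\qquad M=\sum_{B\subseteq S}|\hat p(B)| .$$
Then $|\Delta(a_S=0)|=2^{-n}|p(1,\dots,1)|\le2^{-n}M$. We may assume $M>0$.

For $D\subseteq S$, let $p_D=\sum_{B\supseteq D}\hat p(B)\xi^{B\setminus D}$. This is the average of $p\,\xi^D$ over the coordinates in $D$, so
$$p_D=2^{n-|D|}\,\Delta(\xi_{S\setminus D})\,\xi^{S\setminus D}.$$
Thus $\|p_D\|_1=\|\Delta\|_{S\setminus D}$. Also, $\|p_D\|_\infty\le M$.

Let $\omega_D$ be the $\pi$-probability that $S\setminus Q=D$. Then
$$\sum_D\omega_D\|p_D\|_1^2\le I,\qquad x_{S\setminus B}=\sum_{D\subseteq B}\omega_D.\tag{3}$$

*Step 2: A level with large coefficients.* Choose $j$ with $\sum_{|B|=j}|\hat p(B)|\ge2^{-j-1}M$. If $j=0$, then $M^2\le4\|p\|_1^2\le4I/x_S$, and the lemma follows.

Suppose $j\ge1$. Call $B$ *heavy* if $|B|=j$ and $|\hat p(B)|\ge2^{-j-2}M/\binom nj$. The other sets of size $j$ contribute at most $2^{-j-2}M$, so
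$$\sum_{B\text{ heavy}}|\hat p(B)|\ge2^{-j-2}M.\tag{4}$$

*Step 3: Hypercontractivity below a heavy set.* Let $D$ be contained in a heavy set $B$. Since $\hat p(B)$ is a Fourier coefficient of $p_D$, we have $\|p_D\|_1\ge|\hat p(B)|$. Consequently,
$$\frac{\|p_D\|_\infty}{\|p_D\|_1}\le2^{j+2}\binom nj\le\Big(\frac{8en}{j}\Big)^j\le e^{j\lambda_j}.$$
Take $s=1+1/\lambda_j$, which lies in $(1,2)$. Then
$$\|p_D\|_s\le\|p_D\|_1\Big(\frac{\|p_D\|_\infty}{\|p_D\|_1}\Big)^{1-1/s}\le e^j\|p_D\|_1 .$$
Applying (2) to $p_D$ gives
$$\sum_{B'\supseteq D,\ |B'|=j}\hat p(B')^2\le(e^2\lambda_j)^j\,\|p_D\|_1^2.\tag{5}$$

*Step 4: Summing over overlaps.* By (3) and (5),
$$\sum_{B\text{ heavy}}x_{S\setminus B}\,\hat p(B)^2=\sum_D\omega_D\sum_{B\supseteq D,\ B\text{ heavy}}\hat p(B)^2\le(e^2\lambda_j)^jI .$$
Here the inner sum is empty unless $D$ lies in a heavy set, so (5) applies whenever it is needed. Cauchy–Schwarz and (4) now give
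$$4^{-j-2}M^2\le(e^2\lambda_j)^j\,I\sum_{|B|=j}\frac1{x_{S\setminus B}} .$$
Since $4e^2<30$, the lemma follows. ∎

*Proof of Theorem 1.* The lower bound is Theorem 3 with $j=n$. For the upper bound, run Algorithm 1 with $\gamma=0$. In each round, set
$$y_{S,j}=\sum_{A\subseteq S,\ |A|=n-j}\frac{\pi_S}{x_A},\qquad K_j=\binom N{n-j}.$$
Since $x_A\ge\pi_S$, we have $y_{S,j}\le\binom nj$. Exchanging the order of summation gives $\sum_Sy_{S,j}\le K_j$.

By (1) and Lemma 2, the total expected regret is at most
$$2^{-n}\sum_{j=0}^n\sqrt{c_j}\,E_j,\qquad\text{where }E_j=\mathbb E\sum_t\sum_S\sqrt{\pi_S\,y_{S,j}\,I_S}.$$
For $\beta\in(0,1/2]$, Hölder's inequality yields
$$\sum_S\pi_S^\beta y_{S,j}\le\binom nj^{\beta}\sum_S\pi_S^\beta y_{S,j}^{1-\beta}\le\binom nj^{\beta}K_j^{1-\beta}.$$
Combining this with Cauchy–Schwarz, Lemma 1, and the identity $K\binom nj=K_j\binom{m+j}j$, we obtain
$$E_j^2\le T\binom nj^{\beta}K_j^{1-\beta}\cdot\frac{4K^\beta}\beta=\frac{4TK_j}{\beta}\binom{m+j}{j}^{\beta}.$$

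The policy does not depend on $\beta$, so we may choose $\beta$ separately for each $j$.

- For $j=0$, take $\beta=1/2$. Then $E_0^2\le8KT$.
- For $j\ge1$, take $\beta=1/\ln(8N)$. Since $\binom{m+j}j\le N^j$ and $K_j\le K(n/m)^j$, we get $E_j^2\le4KT\ln(8N)\,(en/m)^j$.

Hence, for all $1\le n<N$ and all $T$,
$$R_{\rm seq}(T)\le2^{-n}\sqrt{KT}\,\Big[6+8\sqrt{\ln(8N)}\sum_{j=1}^n\Big(\frac{82\,n\lambda_j}{m}\Big)^{j/2}\Big].\tag{6}$$

Now let $z=N/(n\lambda)\ge330$ and $\kappa=82n\lambda/m$. Then $\kappa\le1/4$ and $\kappa\le83/z$. As $\lambda_j\le\lambda$, the sum in (6) is at most $2\sqrt\kappa$. Also, $\ln(8N)\le\ln z+2\lambda$, so
$$\kappa\ln(8N)\le\frac{83\ln z}{z}+\frac{166\lambda}{z}\le1.5+\frac{166\,n\lambda^2}{N}.$$
The bracket in (6) is therefore at most $26+207\lambda\sqrt{n/N}$. ∎

## Appendix C: Proof of Theorem 2

*First bound.* Take $\gamma=0$. We have the identity
$$\mathbf 1\{a_S=0\}=2^{-n}\sum_{A\subseteq S}(-1)^{\sum_{i\in A}a_i}.$$
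It gives $|\Delta_S(a_S=0)|\le2^{-n}\sum_{A\subseteq S}\|\Delta_S\|_A$. Monotonicity in $A$ gives $x_A\|\Delta_S\|_A^2\le I_S$. Therefore
$$\Delta_S(a_S=0)^2\le I_S\,2^{-n}\sum_{A\subseteq S}\frac1{x_A}.$$
Since $\sum_S\pi_S\sum_{A\subseteq S}1/x_A\le2^N$, Cauchy–Schwarz bounds (1) by $(2^m\sum_S\pi_SI_S)^{1/2}$. Summing over rounds and using Lemma 1 gives $2\sqrt{2^mT\ln K}$.

*Second bound.* Take $\gamma>0$ and $\rho=1/(1+\theta)$. Fix $S$. Let $A$ contain each member of $S$ independently with probability $\rho$, and put $\eta=\mathbb E_A\|\Delta_S\|_A$.

*Step 1: Comparison with a uniform ensemble.* We claim that, for a uniformly random ensemble $Q$,
$$\eta^2\le N^2\,\mathbb E_Q\|\Delta_S\|_{Q\cap S}^2\le N^2I_S/\gamma.\tag{7}$$
The second inequality follows from $q_Q\ge\gamma/K$.

For the first, suppose $N\ge2n$, so that $\rho=n/N$. Let $b_\ell$ be the mass function of $\mathrm{Bin}(\ell,\rho)$, and let $d(\cdot)$ be the binary relative entropy with respect to $\rho$. We use the standard bounds
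$$(\ell+1)^{-1}e^{-\ell d(h/\ell)}\le b_\ell(h)\le e^{-\ell d(h/\ell)}.$$
On $[0,n]$, the function $\phi(h)=n\,d(h/n)-m\,d((n-h)/m)$ satisfies $\phi(\rho n)=\phi'(\rho n)=0$ and
$$\phi''(h)=\frac1h-\frac1{m-n+h}\ge0 .$$
So $\phi\ge0$, and $b_n(h)\le(m+1)\,b_m(n-h)$. The size of $Q\cap S$ has mass function
$$g(h)=\frac{b_n(h)\,b_m(n-h)}{b_N(n)}\ge\frac{b_n(h)^2}{m+1}.$$
Thus $\sum_hb_n(h)^2/g(h)\le(n+1)(m+1)\le N^2$. Given their sizes, both $A$ and $Q\cap S$ are uniform subsets of $S$. Cauchy–Schwarz proves (7).

If $N<2n$, add $2n-N$ dummy models and order all $2n$ models at random. The first $n$ real models include every real model among the first $n$ positions. By monotonicity, the case $N=2n$ gives (7) with constant $(n+1)^2\le N^2$.

*Step 2: Analytic continuation.* Let $F(z)=\sum_a\Delta_S(a)\,z^{\sum_{i\in S}a_i}$. Then $F(0)=\Delta_S(a_S=0)$, and $|F|\le2$ on the closed unit disc. For $|\zeta|\le1$,
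$$|F(1-\rho+\rho\zeta)|=\Big|\mathbb E_A\sum_a\Delta_S(a)\,\zeta^{\sum_{i\in A}a_i}\Big|\le\eta .$$
The map $w\mapsto(w-1)/(w+1)$ sends $1$ to $0$ and sends $\operatorname{Re}w\ge0$ into the closed unit disc. It sends $\operatorname{Re}w=\theta$ into the circle of radius $\rho$ about $1-\rho$. Hadamard's three-lines theorem on the strip $0\le\operatorname{Re}w\le\theta$, together with (7), gives
$$|\Delta_S(a_S=0)|\le2\eta^{1/\theta}\le2\big(N^2I_S/\gamma\big)^{1/(2\theta)}.$$

*Step 3: Choice of $\gamma$.* By (1), Jensen's inequality, Lemma 1, and $\ln K\le N$, the regret is at most
$$\gamma T+2T\big(4N^3/(\gamma T)\big)^{1/(2\theta)}.$$
For $\gamma=(4N^3/T)^{1/(2\theta+1)}$, this equals $3\gamma T$. If that value of $\gamma$ exceeds one, the claimed bound is trivial. ∎

## Appendix D: Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* Designate a set $U$ of $n-j$ *specialists*, and call the other $m+j$ models *generalists*. Put $w=1/(n-j+1)$, so that $\tau_j=wT$.

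Each round has one of $n-j+1$ equally likely types. For each specialist there is a type in which it alone is right. In the remaining type, all specialists miss and the generalists' indicators are drawn as follows.

- Under $P_0$, they are independent fair bits.
- Under $P_J$, where $J$ is a set of $j$ generalists, they have density $1-\varepsilon(-1)^{\sum_{i\in J}a_i}$ relative to fair bits. Here $0<\varepsilon\le1/2$.

Under $P_J$, ensemble $Q$ has expected reward
$$w|Q\cap U|+w\Big[1-2^{-|Q\setminus U|}\big(1-\varepsilon\mathbf 1\{J\subseteq Q\}\big)\Big].$$
The same formula with $\varepsilon=0$ holds under $P_0$. Under each of these laws, omitting a specialist costs at least $w(1-2^{-j})\ge w/2$. Under $P_J$, every ensemble other than $U\cup J$ costs at least $w\varepsilon2^{-j}$.

Fix a policy, and let $R$ be its worst-case regret over all i.i.d. laws. Let $T_J$ count the selections of $U\cup J$, and let $T'$ count the rounds in which a specialist is omitted. Then $\mathbb E_0T'\le2R/w$.

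Feedback from $Q$ has the same law under $P_0$ and $P_J$ unless $J\subseteq Q$. In that case, revealing the type of the round can only increase relative entropy, so the relative entropy is at most $-\frac w2\ln(1-\varepsilon^2)\le w\varepsilon^2$. By the chain rule, the relative entropy of the whole history under $P_0$ with respect to $P_J$ is at most $w\varepsilon^2\,\mathbb E_0(T_J+T')$.

Pinsker's inequality, Jensen's inequality, and $\sum_JT_J\le T$ give
$$\frac1{L_j}\sum_J\mathbb E_JT_J\le\frac T{L_j}+T\varepsilon\sqrt{\frac{\tau_j/L_j+2R}{2}}.$$
Choose
$$\varepsilon=\tfrac14\min\big\{1,\ \sqrt{L_j/\tau_j},\ (2R)^{-1/2}\big\}.$$
Since $L_j\ge2$, the average above is at most $3T/4$. For some $J$, the regret is thus at least $\varepsilon2^{-j}\tau_j/4$, so $R\ge\varepsilon2^{-j}\tau_j/4$.

The three possible values of $\varepsilon$ give, respectively,
$$R\ge\frac{2^{-j}\tau_j}{16},\qquad R\ge\frac{2^{-j}\sqrt{L_j\tau_j}}{16},\qquad R\ge\frac{(2^{-j}\tau_j)^{2/3}}{8}.$$
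If $j=n$, then $T'=0$, and the term $2R$ can be dropped throughout. ∎

*Proof of Corollary 1.* Theorem 2 gives both upper bounds. Theorem 3 with $j=1$ gives the lower bound $T^{1/2-o(1)}$.

Suppose that $\ell=\ln T=o(m)$, and take $j=\lceil\ell/\ln(m/\ell)\rceil$. Then $j=o(\ell)$, so eventually $j\le\ell\le m\le n$ and
$$L_j\ge(m/j)^j\ge(m/\ell)^j\ge T .$$
Also, $2^j=T^{o(1)}$ and $\tau_j=T^{1-o(1)}$. Each term in Theorem 3 is therefore at least $T^{2/3-o(1)}$. ∎

*Proof of Corollary 2.* Let $D_j=4^{-j}L_j$. For large $T$, the middle term in Theorem 3 is the smallest. Hence $\Gamma\ge\sqrt{D_j/n}/16$ for every $1\le j\le n$.

For part 1, take $j=\lfloor m/3\rfloor$. This is a mode of $\mathrm{Bin}(m+j,1/4)$, so $D_j(3/4)^m\ge1/(N+1)$. The claim follows from $n(N+1)\le N^2$.

For part 2, whenever $j\ge(1-\delta/6)n$, we have
$$\frac{D_j}{D_{j-1}}=\frac{m+j}{4j}\le1-\frac\delta8 .$$
Thus $\max_jD_j\ge e^{\Omega(n)}D_n=e^{\Omega(n)}4^{-n}K$. ∎
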